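# The Optimal Short-Read Clustering Exponent for Nearly Random Sources, and a Redundancy Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bounds on the error exponent of clustering noisy short reads take the unknown source sequences to be i.i.d. In DNA storage the sequences form a codeword, and a code of full rate need only be close to i.i.d. in normalized divergence, which we call redundancy. We determine how far this freedom improves the exponent. Let $n$ reads of length $\ell$ be drawn from $m$ sources, with $(\log n)/\ell\to1/\beta$, $(\log m)/\ell\to R$ and $n/m\gg\ell^3$, over a memoryless channel with positive and finite Bhattacharyya distances. The best exponent over all source laws of vanishing redundancy is exactly $[E(R)-1/\beta]_+$, where $E$ is the Csiszár–Körner expurgated exponent. For $q$-ary symmetric channels with a uniform reference law and $R>0$, this exponent remains optimal at every redundancy below an explicit $r_0(R)>0$. For these channels, perfect clustering costs no storage rate when $\beta E(R)>1$, and is impossible at any rate loss below $r_0(R)$ when $\beta E(R)<1$.

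## I. Introduction

A DNA storage decoder receives $n$ noisy reads, each produced by a randomly chosen one of $m$ unknown sequences of length $\ell$ [2]. In practice, its first step is to group the reads by origin [3]. Chachamovitz and Weinberger [1] studied the smallest probability that this grouping is not exactly correct, for fixed $m$, $\ell=\beta\log n$, and sources with i.i.d. letters of law $P$. They proved that the error exponent is positive when $1/\beta$ is below the mean Bhattacharyya distance $D_B(P\times P)$. Under two further conditions, they bounded it above by
$$\phi_U=-\log\mathbb E_{P\times P}[B(X,X')]-1/\beta,$$
where $B$ is the Bhattacharyya coefficient. They left polynomially growing $m$ open.

The i.i.d. model is motivated in [1] by the resemblance of good codebooks to random ones. However, a high storage rate forces only a weak resemblance. A code loses no rate as long as the joint law of its $m$ sequences has divergence $o(m\ell)$ from the uniform law. This leaves room to remove the rare close pairs that cause clustering errors. We therefore ask how large the exponent can be over all such laws, and whether it grows further when a little rate is given up.

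Codes that assist clustering have been designed in a combinatorial model [4], and assigning reads to *known* sequences is the bee-identification problem [5]. The work closest to our question concerns expurgation [6]. Csiszár and Körner [7] constructed channel codes whose exponent $E(R)$ dominates both the random-coding and the expurgated exponents. Somekh-Baruch, Scarlett and Guillén i Fàbregas [8] attained $E(R)$ with a sequential random ensemble, and proved that their analysis is tight for that ensemble. Cocco, Guillén i Fàbregas and Font-Segura [9] showed that expurgating a small fraction of a random code suffices. None of these results limits other ensembles, and the best exponent of unrestricted codes is unknown at low positive rates.

A converse for all nearly random ensembles amounts to a bound on the probability that a random code is unusually good. Tamir, Merhav, Weinberger and Guillén i Fàbregas [10] bounded this probability for constant-composition codes on the double-exponential scale. That scale does not distinguish $e^{-m}$ from $e^{-rm\ell}$, and our question turns on this distinction. In a related direction, Parisi and Zamponi [11] conjectured a phase transition for dense packings in Hamming space, on the basis of a statistical-mechanics calculation.

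Our contributions are as follows. Throughout, we keep the channel assumptions of [1, Theorem 3] and require $n/m\gg\ell^3$. This covers fixed $m$, and $m=n^\gamma$ for every $\gamma<1$.

- A random code exceeds $E(R)$ by a fixed amount with probability at most $e^{-rm\ell}$, for some $r>0$ (Proposition 3). For $q$-ary symmetric channels with uniform input and $R>0$, the constant $r$ is explicit and does not shrink with the excess. This is the main technical result.
- The optimal clustering exponent at vanishing redundancy is $[E(R)-1/\beta]_+$ (Theorem 4). For fixed $m$ it equals $[D_B(P\times P)-1/\beta]_+$, which is strictly larger than $\phi_U$. The converse holds even if the clusterer is told the sources.
- In the symmetric case with $R>0$, redundancy below $r_0(R)$ gives no further improvement (Theorem 5). The rate cost of perfect clustering therefore jumps at $\beta=1/E(R)$ (Corollary 6).

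The source law used for achievability is a version of the constructions in [7], [8]. The new parts are the converses and a clustering rule that works for every source tuple. The converses adapt the container algorithm of Kleitman and Winston [12], which was used to count codes of given minimum distance in [13].

Section II formulates the problem and reduces clustering to assignment. Section III states the results and gives examples. Section IV proves Proposition 3, and Section V concludes. The other proofs are in the appendices.

## II. Problem Formulation

### A. Notation Conventions

Logarithms are natural, and asymptotics refer to $\ell\to\infty$. We write $[t]_+=t\vee0$ and $[m]=\{1,\dots,m\}$. Hamming distance is $d_{\rm Ham}$, binary entropy is $h_{\rm bin}$, and $h_q(\delta)=h_{\rm bin}(\delta)+\delta\log(q-1)$. The type class of $Q$ is $T(Q)$. We use the standard estimates for types [14, Ch. 2] without comment.

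### B. System Model

Let $\mathcal X,\mathcal Y$ be finite alphabets with $|\mathcal X|\ge2$. Fix a reference law $P$ on $\mathcal X$ with smallest mass $p_{\min}>0$, and put $\mu=P^{\otimes\ell}$. For a channel $W$ and a word $x\in\mathcal X^\ell$, write $W_x(y)=\prod_tW(y(t)\mid x(t))$. Let
$$B(a,a')=\sum_b\sqrt{W(b\mid a)W(b\mid a')},\qquad d_B=-\log B,\qquad D_B(V)=\mathbb E_V[d_B(X,X')].$$
We assume throughout that
$$0<d_B(a,a')<\infty\quad\text{for all }a\ne a'.\tag{1}$$
Thus any two inputs have a common possible output, and the smallest total variation distance $\tau_{\min}$ between two rows of $W$ is positive. Let $w_{\min}$ be the smallest positive entry of $W$. We also assume throughout that $m\ge2$ and
$$\frac{\log n}{\ell}\to\frac1\beta\in(0,\infty),\qquad\frac{\log m}{\ell}\to R\ge0,\qquad\frac{n}{m\ell^3}\to\infty.\tag{2}$$

The sources $X_1^m$ have an arbitrary joint law $\mathsf P$ on $(\mathcal X^\ell)^m$. The indices $S_1,\dots,S_n$ are i.i.d. uniform on $[m]$ and independent of the sources. The reads $Y_j\sim W_{X_{S_j}}$ are conditionally independent. A clusterer $\mathsf C$ maps $Y_1^n$ to a partition of $[n]$, and errs unless this is the partition induced by $S_1^n$. Its error probability is $p_{\rm error}(\mathsf C)$, or $p_{\rm error}(\mathsf C\mid x_1^m)$ given the sources. An *informed* clusterer may also use $X_1^m$.

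**Definition 1.** The *redundancy* of $\mathsf P$ is $D_{\rm KL}(\mathsf P\|\mu^{\otimes m})/(m\ell)$. Let $\phi^*(r)$ be the supremum of
$$\limsup_{\ell\to\infty}-\frac1\ell\log p_{\rm error}(\mathsf C)$$
over all sequences of clusterers and all sequences of source laws whose redundancy has limit superior at most $r$.

The model of [1] is $\mathsf P=\mu^{\otimes m}$ with $m$ fixed.

For uniform $P$ on $q$ letters, redundancy is lost storage rate. A *storage code* is a family of $K$ subsets of $\mathcal X^\ell$, each of size $m$, and its rate is $(\log K)/(m\ell)$. Choosing a subset uniformly and ordering it at random gives a law that is uniform on $m!\,K$ tuples. Hence
$$\text{redundancy}=\log q-R-\text{rate}+o(1).\tag{3}$$

### C. A Universal Clustering Rule

When the sources are known, the smallest probability of assigning one read incorrectly is
$$P_e(x_1^m)=1-\frac1m\sum_y\max_iW_{x_i}(y).$$
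This is the error probability of $x_1^m$ as a channel code.

Put $\eta=\tau_{\min}w_{\min}^2/(13\ell)$. Let $\mathcal G$ be the family of $m$-element sets $\mathcal C\subseteq\mathcal X^\ell$ with $mP_e(\mathcal C)\le\eta$. The rule $\mathsf C^\circ$ first computes
$$\hat{\mathcal C}\in\arg\max_{\mathcal C\in\mathcal G}\prod_{j=1}^n\sum_{x\in\mathcal C}W_x(Y_j).$$
It then groups the reads by their most likely word in $\hat{\mathcal C}$, breaking ties by a fixed order. If $\mathcal G$ is empty, its output is arbitrary. The rule uses neither $P$ nor $\mathsf P$, so it is oblivious to the storage code.

**Proposition 2.** *Assume (1) and (2). There is a sequence $\epsilon_\ell=e^{-\omega(\ell)}$ such that, for all large $\ell$, every tuple $x_1^m$ and every informed clusterer $\mathsf C$,*
$$p_{\rm error}(\mathsf C^\circ\mid x_1^m)\le nP_e(x_1^m)+\epsilon_\ell,\tag{4}$$
$$p_{\rm error}(\mathsf C\mid x_1^m)\ge1-e^{-nP_e(x_1^m)/2}-\epsilon_\ell.\tag{5}$$

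The proof is in Appendix B. Inequality (5) is a pointwise form of the reduction to assignment in [1, Proposition 5]. Inequality (4) reverses that reduction for every tuple.

## III. Bounds on the Clustering Error Probability

The Csiszár–Körner exponent [7] for maximum-likelihood decoding is
$$E(R)=\min_Q\Big\{D_{\rm KL}(Q_{Y|X}\|W\mid P)+[I_Q(X';X,Y)-R]_+\Big\}.\tag{6}$$
The minimum is over laws $Q_{XX'Y}$ that satisfy
$$Q_X=Q_{X'}=P,\qquad I_Q(X;X')\le R,\qquad\mathbb E_Q\log W(Y|X')\ge\mathbb E_Q\log W(Y|X).$$
At zero rate, $E(0)=D_B(P\times P)$; see Lemma 9.

By the *symmetric case* we mean that $\mathcal X=\mathcal Y$ has $q\ge2$ letters, $P$ is uniform, and $W$ is the $q$-ary symmetric channel with error probability $p\in(0,1-1/q)$. Let $d$ be the common value of $d_B(a,a')$ for $a\neq a'$. For $0<R<\log q$, let $\delta_{\rm GV}(R)\in(0,1-1/q)$ solve $\log q-h_q(\delta)=R$. Define
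$$\delta_x=\frac{(q-1)e^{-d}}{1+(q-1)e^{-d}},\qquad\delta_c=\frac{\sqrt{(q-1)p}}{\sqrt{(q-1)p}+\sqrt{1-p}},$$
and put $R_x=\log q-h_q(\delta_x)$ and $R_c=\log q-h_q(\delta_c)$. Then $R_x<R_c$, and the cutoff rate is
$$R_0=R_x+d\delta_x=R_c+D_{\rm KL}(\delta_c\|p),$$
where the last term is a binary divergence. In this case $E$ is the classical curve
$$E(R)=\begin{cases}d\,\delta_{\rm GV}(R),&0<R\le R_x,\\R_0-R,&R_x<R<R_c,\\E_{\rm sp}(R),&R\ge R_c,\end{cases}\tag{7}$$
where $E_{\rm sp}$ is the sphere-packing exponent (see Section IV-E). Finally, let
$$z_\pm(\delta)=\frac{\big(\sqrt{(q-1)(1-\delta)}\pm\sqrt\delta\big)^2}{q},\qquad g(\delta)=\frac{h_q(\delta)+h_q(z_-(\delta))-\log q}{2},$$
$$r_0(R)=\begin{cases}g(\delta_{\rm GV}(R)),&0<R\le R_x,\\g(\delta_x)\wedge(R_c-R),&R_x<R<R_c,\\\infty,&R\ge R_c.\end{cases}\tag{8}$$
The number $2g(\delta)$ is the difference between the first linear-programming bound [21] and the Gilbert–Varshamov bound. It is positive by Lemma 11, so $r_0(R)>0$.

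### A. The Probability of Well-Separated Sources

For $\varepsilon>0$, let
$$\mathcal F_\varepsilon=\big\{x_1^m:P_e(x_1^m)\le e^{-\ell(E(R)+\varepsilon)}\big\}.$$

**Proposition 3.** *Assume (1), $m\ge2$ and $(\log m)/\ell\to R$.*

*(a) There are laws with $\mathsf P\le\ell^{O(m)}\mu^{\otimes m}$ pointwise, such that $P_e\le e^{-\ell E(R)+o(\ell)}$ uniformly on the support of $\mathsf P$.*

*(b) For every $\varepsilon>0$ there is $r>0$ such that, for all large $\ell$,*
$$\mu^{\otimes m}(\mathcal F_\varepsilon)\le e^{-rm\ell}.\tag{9}$$

*(c) In the symmetric case with $R>0$, for every $\varepsilon>0$ and every $r<r_0(R)$, the bound (9) holds for all large $\ell$.*

*Discussion.* Reaching $E(R)$ costs $O(\log\ell)$ nats per sequence, while exceeding it costs $\Omega(\ell)$ nats per sequence. The point of (c) is that $r_0(R)$ does not depend on $\varepsilon$: an arbitrarily small improvement of the exponent already incurs the whole cost.

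*Proof outline.* Call a word safe for a set $\mathcal S$ if its output law overlaps little with those of $\mathcal S$. In a tuple with small $P_e$, almost every word is safe for any small subset of the tuple. We select $o(m)$ of its words greedily, so that they determine a set of measure at most $e^{-r\ell}$ containing almost all the others. This gives (9).

The selection works if every larger set of safe words has much overlap within itself that $\mathcal S$ does not already account for. For general channels, concentration of measure supplies this overlap, up to a loss in the exponent that vanishes with $r$. In the symmetric case, an eigenvalue bound supplies it with no loss in the exponent for all $r<r_0(R)$.

### B. The Exponent at Vanishing Redundancy

**Theorem 4.** *Under (1) and (2),*
$$\phi^*(0)=\lim_{r\downarrow0}\phi^*(r)=\Big[E(R)-\frac1\beta\Big]_+.$$
*This exponent is attained by $\mathsf C^\circ$ with redundancy $O((\log\ell)/\ell)$, and the upper bound also holds for informed clusterers. If $\beta E(R)<1$ and the redundancy tends to zero, then the error probability of every informed clusterer tends to one.*

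*Discussion.* For fixed $m$, the exponent is $[D_B(P\times P)-1/\beta]_+$. Since $d_B$ is not constant, Jensen's inequality shows that it is strictly larger than $\phi_U$. The converse of [1] therefore does not extend from i.i.d. sources to nearly random ones. On the other hand, no law of vanishing redundancy improves on the threshold $\beta=1/D_B(P\times P)$ of [1, Theorem 3].

### C. The Redundancy Gap

**Theorem 5.** *Consider the symmetric case under (2), with $R>0$. For every $0\le r<r_0(R)$,*
$$\phi^*(r)=\Big[E(R)-\frac1\beta\Big]_+,$$
*even if informed clusterers are allowed. If $\beta E(R)<1$ and the redundancy is at most $r+o(1)$, then every informed clusterer has error probability at least $1-r/r_0(R)-o(1)$.*

**Corollary 6.** *Consider the symmetric case under (2), with $0<R<\log q$.*

*(i) If $\beta E(R)>1$, there are storage codes of rate $\log q-R-o(1)$ for which the error probability of $\mathsf C^\circ$ tends to zero, uniformly over messages.*

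*(ii) If $\beta E(R)<1$, take any storage codes whose rates have limit inferior greater than $\log q-R-r_0(R)$. Then the average error probability of every informed clusterer tends to one.*

Theorems 4 and 5 and Corollary 6 are proved in Appendix A.

### D. Illustrative Examples

*The DNA alphabet.* Let $q=4$ and $p=0.05$. Then $d\approx1.255$, $R_0\approx0.768$, $R_x\approx0.190$ and $R_c\approx0.477$. For fixed $m$, the optimal exponent is about $[0.941-1/\beta]_+$, compared with $\phi_U\approx0.768-1/\beta$. The table gives rounded values for growing $m$, with rates in nats.

| $R$ | $E(R)$ | Threshold $1/E(R)$ | Full rate $\log4-R$ | Gap $r_0(R)$ |
|---|---|---|---|---|
| 0.05 | 0.761 | 1.314 | 1.336 | 0.044 |
| 0.10 | 0.682 | 1.466 | 1.286 | 0.071 |
| 0.20 | 0.568 | 1.759 | 1.186 | 0.102 |
| 0.30 | 0.468 | 2.135 | 1.086 | 0.102 |

For $R>0$, coding can also improve the threshold. Take $R=0.05$. By a second-moment argument, as in [17], i.i.d. uniform sources contain with high probability a pair within distance $(\delta_{\rm GV}(2R)+o(1))\ell$. Lemma 10 then gives $P_e\ge e^{-\ell(d\delta_{\rm GV}(2R)+R)-o(\ell)}$. By (5), clustering of i.i.d. sources fails for $\beta\le1.36$. A full-rate code succeeds for $\beta\ge1.32$ whenever (2) holds.

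*The gap can fail for fixed $m$.* Let $m=q=2$, and draw the pair uniformly among those at distance $\lfloor\delta\ell\rfloor$, where $\delta>1/2$. The redundancy tends to $(\log2-h_{\rm bin}(\delta))/2$, which is arbitrarily small for $\delta$ near $1/2$. By (4) and the Bhattacharyya bound, the exponent is at least $d\delta-1/\beta>E(0)-1/\beta$. So the hypothesis $R>0$ cannot be dropped from Theorem 5.

*Large redundancy can help.* Algebraic-geometry codes can exceed the expurgated exponent [19], and this carries over to clustering. For $q=49$, there are $\delta\in(0,1-1/q)$ and $R'>\log q-h_q(\delta)$ such that codes with $e^{\ell R'}$ words and distance at least $\delta\ell$ exist for infinitely many $\ell$ [18]. Choose $R$ strictly between $\log q-h_q(\delta)$ and $R'$, so that $\delta>\delta_{\rm GV}(R)$. For small $p$ we have $R<R_x$, and we can choose $\beta$ with
$$R<E(R)<1/\beta<d\delta-R.$$
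The $m$-subsets of such a code form a storage code of rate $R'-R+o(1)$, and each has $nP_e\le nme^{-d\delta\ell}\to0$ exponentially. Along these lengths, clustering succeeds at positive storage rate although $\beta E(R)<1$. So Theorem 5 needs some restriction on $r$.

## IV. Proof of Proposition 3

### A. Preliminaries

For $\mathcal S\subseteq\mathcal X^\ell$, let $M_{\mathcal S}(y)=\max_{v\in\mathcal S}W_v(y)$, with $M_\emptyset=0$. The *overlap* of $x$ with $\mathcal S$ is
$$\Gamma(x\mid\mathcal S)=\sum_yW_x(y)\wedge M_{\mathcal S}(y).$$
It is nondecreasing in $\mathcal S$ and equals $1$ when $x\in\mathcal S$. Since $a\vee b=a+b-a\wedge b$, every ordering of a tuple satisfies
$$mP_e(x_1^m)=\sum_{i=1}^m\Gamma(x_i\mid\{x_1,\dots,x_{i-1}\}).\tag{10}$$
The increase in overlap caused by adding a word $v$ is
$$G_{\mathcal S}(x,v):=\Gamma(x\mid\mathcal S\cup\{v\})-\Gamma(x\mid\mathcal S)=\sum_y\big[(W_x(y)\wedge W_v(y))-M_{\mathcal S}(y)\big]_+.\tag{11}$$

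Let $\mathcal Q$ be the compact convex set of laws $Q_{XX'Y}$ supported on the triples with $W(y|x)W(y|x')>0$. On $\mathcal Q$, define the continuous functions
$$\Lambda=\mathbb E_Q[-\log W(Y|X)]\vee\mathbb E_Q[-\log W(Y|X')],\qquad I=I_Q(X;X'),$$
$$F_1=\Lambda-H_Q(Y|X),\qquad F_2=\Lambda-H_Q(Y|X,X').$$
Lemma 9 in Appendix C shows that
$$E(R)=\min\big\{F_1\vee(F_2+I-R):\ Q\in\mathcal Q,\ Q_X=Q_{X'}=P,\ I\le R\big\}.\tag{12}$$

### B. A Container Lemma

**Lemma 7.** *Let $\theta,\rho,\zeta\in(0,1)$ and $\lambda>0$. Suppose that*
$$\sum_{x,v\in\mathcal A}\mu(x)\mu(v)\big(\theta\wedge G_{\mathcal S}(x,v)\big)\ge\lambda\,\mu(\mathcal A)^2\tag{13}$$
*whenever $\mathcal S,\mathcal A\subseteq\mathcal X^\ell$ satisfy $\mu(\mathcal A)>\rho$ and $\Gamma(x\mid\mathcal S)\le\theta$ for all $x\in\mathcal A$. Then, with $s=1+(2\theta/\lambda)\log(2/\rho)$,*
$$\mu^{\otimes m}\{P_e\le\zeta\theta\}\le3^m\rho^{(1-\zeta)m-s}.$$

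*Proof.* Given an input set $\mathcal C\subseteq\mathcal X^\ell$, start with $\mathcal S=\emptyset$ and $\mathcal A=\mathcal X^\ell$. While $\mu(\mathcal A)>\rho$, repeat the following steps.

1. Choose $v\in\mathcal A$ maximizing $\sum_{x\in\mathcal A}\mu(x)(\theta\wedge G_{\mathcal S}(x,v))$, breaking ties by a fixed order.
2. If $v\notin\mathcal C$, delete $v$ from $\mathcal A$.
3. If $v\in\mathcal C$, add $v$ to $\mathcal S$. Then delete from $\mathcal A$ every $x$ with $\Gamma(x\mid\mathcal S)>\theta$, which includes $v$.

Each round shrinks $\mathcal A$, so the procedure stops. A queried word lies in $\mathcal C$ exactly when it lies in the final $\mathcal S$. The input $\mathcal S$ therefore produces the same run as the input $\mathcal C$. Write $\mathcal A(\mathcal S)$ for the final set on input $\mathcal S$. It has measure at most $\rho$, and every $x\in\mathcal C\setminus\mathcal A(\mathcal S)$ has $\Gamma(x\mid\mathcal S)>\theta$.

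To bound $|\mathcal S|$, consider the potential
$$\Psi=\sum_{x\in\mathcal A}\mu(x)\big(2\theta-\Gamma(x\mid\mathcal S)\big).$$
Between rounds, $\theta\mu(\mathcal A)\le\Psi\le2\theta\mu(\mathcal A)$, and $\Psi$ never increases. In step 3, the term of a surviving word falls by $\mu(x)G_{\mathcal S}(x,v)$, and the term of a deleted word falls by at least $\mu(x)\theta$. By (13) and the choice of $v$, the total decrease is at least $\lambda\mu(\mathcal A)\ge\lambda\Psi/(2\theta)$. Just before the $k$th execution of step 3, we thus have
$$\theta\rho<\Psi\le2\theta e^{-(k-1)\lambda/(2\theta)}.$$
Hence $|\mathcal S|\le s$.

Now let $P_e(x_1^m)\le\zeta\theta$, and run the procedure on the set of words of this tuple. Let $\mathcal I\subseteq[m]$ contain one index for each word of $\mathcal S$. Let $\mathcal J$ consist of the other indices with $x_i\notin\mathcal A(\mathcal S)$, and let $\mathcal K$ be the rest. Applying (10) with $\mathcal I$ placed first gives $\theta|\mathcal J|\le\zeta\theta m$. So $|\mathcal K|\ge(1-\zeta)m-s$.

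There are at most $3^m$ partitions $(\mathcal I,\mathcal J,\mathcal K)$. Fix one and condition on the words indexed by $\mathcal I$. Under $\mu^{\otimes m}$, the words indexed by $\mathcal K$ all lie in $\mathcal A(\{x_i:i\in\mathcal I\})$ with probability at most $\rho^{|\mathcal K|}$. A union bound completes the proof. ∎

For $R>0$, we apply the lemma with
$$\theta=e^{-\ell(E(R)+\varepsilon)},\qquad\zeta=e^{-\varepsilon\ell},\qquad\rho=e^{-r\ell}.$$
Suppose that, for all large $\ell$, (13) holds with
$$\theta/\lambda\le e^{\ell(R-c)}\quad\text{for a constant }c>0.\tag{14}$$
Then $s=o(m)$, and so $\mu^{\otimes m}(\mathcal F_{2\varepsilon})\le e^{-(r-o(1))m\ell}$. As $\varepsilon$ is arbitrary, it suffices to verify (13) and (14) for some $r>0$ in part (b), and for every $0<r<r_0(R)$ in part (c).

### C. Proof of Part (a)

We follow the packing argument of [7], in a sequential form like that of [8]. Let $P_\ell$ be a type within $1/\ell$ of $P$ in each coordinate, and let $T=T(P_\ell)$. Then $\mu(T)\ge\ell^{-O(1)}$.

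For a joint type $V$ with both marginals $P_\ell$, let $\pi_V$ be the probability that a uniform word of $T$ has joint type $V$ with a fixed word of $T$. Then $\pi_V\le\ell^{O(1)}e^{-\ell I_V(X;X')}$. Given $x_1,\dots,x_{i-1}\in T$, let $L_V(x)$ count the indices $j<i$ with $(x,x_j)\in T(V)$. By Markov's inequality, at least half of the words $x\in T$ satisfy
$$L_V(x)\le2(\ell+1)^{|\mathcal X|^2}m\pi_V\quad\text{for every }V.$$
Draw $x_i$ uniformly among these words. The resulting law satisfies $\mathsf P\le(2/\mu(T))^m\mu^{\otimes m}$.

The $i$th term of (10) equals $\sum_y\max_{j<i}(W_{x_i}(y)\wedge W_{x_j}(y))$. Classify each $y$ with a positive summand by the type $Q\in\mathcal Q$ of $(x_i,x_j,y)$, for a maximizing $j$. Put $V=Q_{XX'}$. The summand is $e^{-\ell\Lambda}$, and the class has at most
$$e^{\ell H_Q(Y|X)}\wedge\big(L_V(x_i)\,e^{\ell H_Q(Y|X,X')}\big)$$
members. It therefore contributes at most $e^{-\ell(F_1\vee(F_2+I-R))+o(\ell)}$. A nonempty class has $L_V(x_i)\ge1$, which forces $I\le R+o(1)$. There are polynomially many classes, so (12) and compactness bound every term of (10) by $e^{-\ell E(R)+o(\ell)}$. ∎

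### D. Proof of Part (b)

*The case $R=0$.* By Lemma 10 and Hoeffding's inequality, two independent words of law $\mu$ have overlap at least $e^{-\ell(E(0)+\varepsilon/2)}$, except with probability at most $e^{-c\ell}$ for some $c>0$. Since $m=e^{o(\ell)}$, identity (10) shows that no tuple in $\mathcal F_\varepsilon$ contains such a pair when $\ell$ is large. Using $\lfloor m/2\rfloor\ge m/3$ disjoint pairs gives (9) with $r=c/3$.

*The case $R>0$: parameters.* Mix a minimizer of (12) with a small amount of a law in $\mathcal Q$ whose $XX'$-marginal is $P\times P$. Such a law exists by (1). By continuity, and convexity of $I$ for fixed marginals, we obtain $Q\in\mathcal Q$ with marginals $P$ and a constant $c>0$ such that
$$I\le R-2c,\qquad F_1\vee(F_2+I-R)\le E(R)+\varepsilon-2c.\tag{15}$$
Choose types $Q_\ell\in\mathcal Q$ converging to $Q$. Choose $\sigma\in(0,1/4)$ so small that
$$\xi:=h_{\rm bin}(2\sigma)+2\sigma\log\frac{|\mathcal X||\mathcal Y|}{p_{\min}w_{\min}}<\frac c5.$$
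Hamming balls of radius $2\sigma\ell$ in $\mathcal X^\ell$ or $\mathcal Y^\ell$ have at most $e^{\xi\ell}$ points. Both $p_{\min}^{2\sigma\ell}$ and $w_{\min}^{2\sigma\ell}$ are at least $e^{-\xi\ell}$. Set $r=\sigma^2/2$, and let $\mathcal S,\mathcal A$ be as in Lemma 7. All estimates below are uniform in these two sets.

*Moving triples into $\mathcal A$.* Marton's concentration inequality [15] states that, under a product measure, two sets at Hamming distance at least $\sigma\ell$ have measures whose product is at most $e^{-\sigma^2\ell}$. The set $\mathcal B$ of words farther than $\sigma\ell$ from $\mathcal A$ therefore has $\mu(\mathcal B)\le e^{-r\ell}$.

Draw $(x,v,y)$ uniformly from $T(Q_\ell)$. Each of $x,v$ is uniform on a type class of $\mu$-measure $e^{-o(\ell)}$. So both avoid $\mathcal B$ with probability $1-o(1)$.

For each $x\notin\mathcal B$, fix a nearest word $\hat x\in\mathcal A$. Given a triple with $x,v\notin\mathcal B$, consider the at most $2\sigma\ell$ positions $t$ at which $\hat x(t)\ne x(t)$ or $\hat v(t)\ne v(t)$. At each of them, replace $y(t)$ by an output that is possible under both $\hat x(t)$ and $\hat v(t)$. The resulting word $\hat y$ satisfies
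$$W_{\hat x}(\hat y)\wedge W_{\hat v}(\hat y)\ge a:=e^{-\ell(\Lambda(Q_\ell)+\xi)}.$$

*Few triples are blocked by $\mathcal S$.* Call such a triple *blocked* if $M_{\mathcal S}(\hat y)\ge a/2$. Fix $x\notin\mathcal B$. Since $\Gamma(\hat x\mid\mathcal S)\le\theta$, at most $2\theta/a$ outputs $z$ satisfy both $W_{\hat x}(z)\ge a$ and $M_{\mathcal S}(z)\ge a/2$. In a blocked triple, $y$ is within distance $2\sigma\ell$ of one of them. Given $x$, the word $y$ is uniform on a set of size $e^{\ell H_Q(Y|X)+o(\ell)}$. By (15), the probability of a blocked triple is at most
$$\frac{2\theta}{a}\,e^{\xi\ell}\,e^{-\ell H_Q(Y|X)+o(\ell)}\le e^{-\ell(2c-2\xi)+o(\ell)}\to0.$$

*The other triples give (13).* For large $\ell$, at least half of all triples have $x,v\notin\mathcal B$ and are unblocked. Hence at least a third of the pairs $(x,v)\in T((Q_\ell)_{XX'})$ have this property for at least a quarter of their words $y$.

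For such a pair, the map $y\mapsto\hat y$ is at most $e^{\xi\ell}$-to-one, and each unblocked $\hat y$ contributes at least $a/2$ to (11). Therefore
$$G_{\mathcal S}(\hat x,\hat v)\ge e^{-\ell(F_2+2\xi)-o(\ell)}.$$
These pairs have $\mu^{\otimes2}$-measure at least $e^{-\ell I-o(\ell)}$. The map $(x,v)\mapsto(\hat x,\hat v)$ is at most $e^{2\xi\ell}$-to-one, and it reduces the mass of a pair by a factor of at most $e^{\xi\ell}$. The image in $\mathcal A^2$ thus has measure at least $e^{-\ell(I+3\xi)-o(\ell)}$. Since $\mu(\mathcal A)\le1$, (13) holds with
$$\lambda=e^{-\ell(I+5\xi)-o(\ell)}\big(\theta\wedge e^{-\ell F_2}\big).$$
By (15), $\theta/\lambda\le e^{\ell(R-2c+5\xi)+o(\ell)}$, which gives (14). ∎

### E. Proof of Part (c)

The right side of (7) is the larger of the random-coding and expurgated exponents [6, Ch. 5], so it is at most (6) by [7]. In this subsection we let $E(R)$ denote the right side of (7), which can only enlarge $\mathcal F_\varepsilon$. The resulting bound and part (a) then show that (6) and (7) agree.

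Let $N_j=\binom\ell j(q-1)^j$. We use Lemma 11 from Appendix C. It states that if $j$ is even, $j/\ell\to\delta$ and $r<g(\delta)$, then for large $\ell$ every set with $\mu(\mathcal A)\ge e^{-r\ell}$ satisfies
$$\#\{(x,v)\in\mathcal A^2:d_{\rm Ham}(x,v)=j\}\ge\tfrac12|\mathcal A|\,\mu(\mathcal A)\,N_j.\tag{16}$$
Fix $0<r<r_0(R)$, and let $\mathcal S,\mathcal A$ be as in Lemma 7.

*The case $0<R\le R_x$.* Choose $\delta\in(\delta_{\rm GV}(R),1-1/q)$ so close to $\delta_{\rm GV}(R)$ that $r<g(\delta)$ and $d\delta<E(R)+\varepsilon$. Take $j$ even with $j/\ell\to\delta$. By Lemma 10, a pair at distance $j$ has $\Gamma(x\mid\{v\})\ge2\theta$ for large $\ell$. If $x\in\mathcal A$, it follows that $G_{\mathcal S}(x,v)\ge\theta$. Thus (16) gives (13) with $\lambda=\theta N_j/(2q^\ell)$. Since $\log q-h_q(\delta)<R$, (14) holds.

*The case $R_x<R<R_c$.* Let $Q^*(x,x',y)\propto\sqrt{W(y|x)W(y|x')}$. Direct calculation gives
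$$Q^*(X\ne X')=\delta_x,\qquad Q^*(X\ne Y)=\delta_c,\qquad F_2(Q^*)=d\delta_x.$$
Choose types $Q_\ell\to Q^*$ that are symmetric in $X,X'$. Put $j=\ell Q_\ell(X\ne X')$, which is even, and $t=\ell Q_\ell(X\ne Y)$.

Let $a$ be the value of $W_x(y)$ at distance $t$. Let $J$ be the number of words at distance $t$ from both members of a pair at distance $j$. It does not depend on the pair. The type estimates give
$$Ja\ge e^{-\ell d\delta_x-o(\ell)},\qquad aN_t=e^{-\ell(R_0-R_c)+o(\ell)}.$$

Consider the triples $(x,v,y)$ with $x,v\in\mathcal A$ at distance $j$ and $y$ at distance $t$ from both. By (16), there are at least $\frac12|\mathcal A|\mu(\mathcal A)N_jJ$ of them. Call a triple blocked if $M_{\mathcal S}(y)\ge a/2$. Each $x\in\mathcal A$ has at most $2\theta/a$ such words $y$ at distance $t$. By symmetry and double counting, each such $(x,y)$ extends to at most $N_jJ/N_t$ triples. The blocked fraction is therefore at most
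$$\frac{4\theta}{aN_t\,\mu(\mathcal A)}\le e^{-\ell(R_c-R+\varepsilon-r)+o(\ell)}\to0.$$

By (11), a pair that lies in $u\le J$ unblocked triples has
$$\theta\wedge G_{\mathcal S}(x,v)\ge\theta\wedge\frac{ua}2\ge\frac uJ\Big(\theta\wedge\frac{Ja}2\Big).$$
Summing over pairs gives (13) with $\lambda=\frac{N_j}{4q^\ell}(\theta\wedge\frac{Ja}{2})$. Since $R_0=R_x+d\delta_x$,
$$\theta/\lambda\le e^{\ell(R_x\vee(R-\varepsilon))+o(\ell)},$$
and (14) holds.

*The case $R\ge R_c$.* The sphere-packing bound [16] gives $P_e(x_1^m)\ge e^{-\ell E_{\rm sp}(R)-o(\ell)}$ uniformly over tuples. So $\mathcal F_\varepsilon$ is empty for large $\ell$. ∎

## V. Conclusion and Future Research

Under (1) and (2), dependence between the sources raises the clustering exponent to $[E(R)-1/\beta]_+$ at vanishing redundancy, and no further. In the symmetric case with $R>0$, the same limit holds up to redundancy $r_0(R)$.

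We do not claim that $r_0(R)$ is the exact size of the gap. By Proposition 2, showing that the gap is infinite at a rate with $E(R)>R$ would determine the reliability function of the channel at that rate. Two other questions may be more accessible. The first is which channels besides the symmetric ones have a gap. The second is the optimal exponent at coverage $n/m=O(\ell^3)$, which includes the range where some sources are read too rarely to be learned.

## Appendix A: Proofs of Theorems 4 and 5 and Corollary 6

*Achievability.* The law of Proposition 3(a) has redundancy $O((\log\ell)/\ell)$. By (4), every tuple in its support satisfies
$$p_{\rm error}(\mathsf C^\circ\mid x_1^m)\le e^{-\ell(E(R)-1/\beta)+o(\ell)}.$$
This gives the lower bounds on $\phi^*$ in both theorems.

In Corollary 6(i) we have $E(R)>1/\beta\ge R$. So $mP_e<1$ on the support for large $\ell$, and by (10) the words of each tuple are distinct. The support has at least $q^{m\ell}\ell^{-O(m)}$ tuples. Their underlying sets form a storage code of rate $\log q-R-o(1)$.

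*Converse.* Suppose that (9) holds with a constant $r'$, and that $\mathsf P$ has redundancy at most $r+o(1)$, where $r<r'$. The data-processing inequality gives
$$\mathsf P(\mathcal F_\varepsilon)\le\frac{D_{\rm KL}(\mathsf P\|\mu^{\otimes m})+\log2}{r'm\ell}\le\frac r{r'}+o(1).$$
By (5), every informed clusterer satisfies
$$p_{\rm error}(\mathsf C)\ge\Big(1-\frac r{r'}-o(1)\Big)\Big(1-\exp\big(-\tfrac n2e^{-\ell(E(R)+\varepsilon)}\big)\Big)-\epsilon_\ell.$$
Hence $\phi^*(r)\le[E(R)+\varepsilon-1/\beta]_+$. If $E(R)+\varepsilon<1/\beta$, the second factor tends to one.

Theorem 4 follows by taking $r'$ from Proposition 3(b), for each $\varepsilon>0$. Theorem 5 follows from Proposition 3(c), by letting $\varepsilon\downarrow0$ and $r'\uparrow r_0(R)$.

In Corollary 6(ii), the law $\mathsf P$ is uniform on its support. By (3), $\mathsf P\le e^{rm\ell}\mu^{\otimes m}$ for some $r<r_0(R)$ and all large $\ell$. Taking $r<r'<r_0(R)$ gives $\mathsf P(\mathcal F_\varepsilon)\le e^{-(r'-r)m\ell}\to0$. Now apply (5) with $\varepsilon<1/\beta-E(R)$. ∎

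## Appendix B: Proof of Proposition 2

*Proof of (5).* Reveal the indices of the first $\lfloor n/2\rfloor$ reads. They include all $m$ labels, except with probability at most $me^{-\lfloor n/2\rfloor/m}=e^{-\omega(\ell)}$. When they do, a correct partition determines all the remaining indices. Given $x_1^m$, the pairs $(S_j,Y_j)$ are independent. So any guess of the remaining indices is correct with probability at most $(1-P_e)^{\lceil n/2\rceil}\le e^{-nP_e/2}$. ∎

For (4), we show that the words of a set in $\mathcal G$ cannot jointly imitate a word outside it. Write $\Sigma_{\mathcal C}=\sum_{v\in\mathcal C}W_v$.

**Lemma 8.** *If $\mathcal C\in\mathcal G$ and $x\notin\mathcal C$, then $\sum_y[W_x(y)-\Sigma_{\mathcal C}(y)]_+\ge\eta$.*

*Proof.* Suppose otherwise, and put $M=M_{\mathcal C}$. Since $\sum_y(\Sigma_{\mathcal C}-M)=mP_e(\mathcal C)\le\eta$, we have $\sum_y[W_x-M]_+\le2\eta$. Call $y$ *bad* if $M(y)<W_x(y)/2$. The bad outputs have $W_x$-probability at most $4\eta$. Let $f(y)\in\mathcal C$ attain $M(y)$.

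Let $Y,Y'$ be independent with law $W_x$. Let $Y^{(i)}$ agree with $Y'$ in the first $i$ positions and with $Y$ elsewhere. Each $Y^{(i)}$ has law $W_x$.

Fix $i$, and let $Z$ be the common part of $Y^{(i-1)}$ and $Y^{(i)}$ outside position $i$. Suppose that $Z=z$, that neither output is bad, and that $f$ maps them to distinct words $v,v'$. Then $z$ has likelihood at least $\frac12w_{\min}\mathbb P[Z=z]$ under each of $v,v'$. Insert at position $i$ a letter that is possible under both $v(i)$ and $v'(i)$. This gives an output $y$ with
$$\Sigma_{\mathcal C}(y)-M(y)\ge W_v(y)\wedge W_{v'}(y)\ge\tfrac12w_{\min}^2\mathbb P[Z=z].$$
Distinct $z$ give distinct $y$. So the values of $z$ for which this can happen have total probability at most $2\eta/w_{\min}^2$. A union bound over $i$ yields
$$\mathbb P[f(Y)\ne f(Y')]\le4\eta(\ell+1)+\frac{2\ell\eta}{w_{\min}^2}\le\frac{10\ell\eta}{w_{\min}^2}.$$

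Some $v\in\mathcal C$ therefore has $\mathbb P[f(Y)\ne v]\le10\ell\eta/w_{\min}^2$. Then
$$\sum_y[W_x-W_v]_+\le\mathbb P[f(Y)\ne v]+\sum_y[W_x-M]_+\le\frac{12\ell\eta}{w_{\min}^2}<\tau_{\min}.$$
The left side is the total variation distance between $W_x$ and $W_v$. It is at least $\tau_{\min}$ because $x\ne v$, a contradiction. ∎

*Proof of (4).* If $mP_e(x_1^m)>\eta$, then $nP_e>1$ for large $\ell$, and (4) is trivial. Otherwise the words are distinct and form a set $\mathcal C\in\mathcal G$.

Let $\mathcal C'\in\mathcal G$ with $|\mathcal C\setminus\mathcal C'|=k$. For $b\ge0$, the function $a\mapsto[\sqrt a-\sqrt b]_+^2$ is convex and vanishes at zero, so it is superadditive. Also $[a-b]_+\le2\sqrt a\,[\sqrt a-\sqrt b]_+$. These two facts, the Cauchy–Schwarz inequality and Lemma 8 give
$$\sum_y\big(\sqrt{\Sigma_{\mathcal C}}-\sqrt{\Sigma_{\mathcal C'}}\big)^2\ge\sum_{x\in\mathcal C\setminus\mathcal C'}\sum_y\big[\sqrt{W_x}-\sqrt{\Sigma_{\mathcal C'}}\big]_+^2\ge\frac{k\eta^2}4.$$
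The laws $\Sigma_{\mathcal C}/m$ and $\Sigma_{\mathcal C'}/m$ thus have Bhattacharyya coefficient at most $e^{-k\eta^2/(8m)}$.

The reads are i.i.d. with law $\Sigma_{\mathcal C}/m$, and there are at most $(m|\mathcal X|^\ell)^k$ such sets $\mathcal C'$. By the Bhattacharyya bound and (2),
$$\mathbb P[\hat{\mathcal C}\ne\mathcal C]\le\sum_{k\ge1}\big(m|\mathcal X|^\ell e^{-n\eta^2/(8m)}\big)^k=e^{-\omega(\ell)}.$$
An error requires either $\hat{\mathcal C}\ne\mathcal C$, or a read that the maximum-likelihood rule for the true set assigns incorrectly. The second event has probability at most $nP_e$. ∎

## Appendix C: Useful Lemmas

**Lemma 9.** *Identity (12) holds, and $E(0)=D_B(P\times P)$.*

*Proof.* By the chain rule,
$$F_1\vee(F_2+I-R)=F_1+[I_Q(X';X,Y)-R]_+.$$
A feasible law in (6) with finite objective lies in $\mathcal Q$ and has $F_1=D_{\rm KL}(Q_{Y|X}\|W\mid P)$. So the minimum in (12) is at most (6).

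Conversely, let $Q$ be feasible in (12). If it meets the likelihood constraint of (6), the two objectives agree. Suppose that it does not.

- If $I_Q(X;X',Y)\ge R$, exchange $X$ and $X'$. The new law is feasible in (6), and its objective is the symmetric quantity $F_2+I-R$.
- Otherwise $I_Q(X;Y)<R$. Replace $X'$ by a conditionally independent copy of $X$ given $Y$. The new law is feasible in (6), and its objective is $D_{\rm KL}(Q_{Y|X}\|W\mid P)\le F_1$.

This proves (12).

At $R=0$ we have $Q_{XX'}=P\times P$, and the objective is $F_2$. Moreover,
$$F_2\ge\mathbb E_Q\big[-\log\sqrt{W(Y|X)W(Y|X')}\big]-H_Q(Y|X,X')\ge D_B(P\times P),$$
with equality for $Q(y|x,x')\propto\sqrt{W(y|x)W(y|x')}$. ∎

**Lemma 10.** *There is an antisymmetric function $\psi$ on $\mathcal X^2$, identically zero in the symmetric case, such that uniformly in $x,v$,*
$$\Gamma(x\mid\{v\})\ge\exp\Big(-\sum_td_B(x(t),v(t))-\frac12\Big|\sum_t\psi(x(t),v(t))\Big|-O(\sqrt\ell)\Big).$$

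*Proof.* Draw $Y$ from the product law proportional to $\sqrt{W_xW_v}$, and put $U=\log(W_x(Y)/W_v(Y))$. Then
$$\Gamma(x\mid\{v\})=e^{-\sum_td_B(x(t),v(t))}\,\mathbb E\,e^{-|U|/2}.$$
The variable $U$ is a sum of independent bounded terms. Their means $\psi(x(t),v(t))$ change sign when the two arguments are exchanged, and vanish in the symmetric case. Now apply Jensen's inequality and $\mathbb E|U|\le|\mathbb EU|+O(\sqrt\ell)$. ∎

The last lemma is a density statement of Frankl–Rödl type [22]. Its proof combines the usual eigenvalue bound on edge counts with classical properties of Krawtchouk polynomials [20, Chs. 5 and 21].

**Lemma 11.** *Let $0<\delta<1-1/q$. Then $g(\delta)>0$. If $j$ is even, $j/\ell\to\delta$ and $r<g(\delta)$, then for all large $\ell$, (16) holds for every $\mathcal A$ of uniform measure at least $e^{-r\ell}$.*

*Proof.* Consider the unit vector on $\mathbb Z_q$ with entry $\sqrt{1-\delta}$ at zero and $\sqrt{\delta/(q-1)}$ elsewhere. Its squared moduli have entropy $h_q(\delta)$, and those of its unitary Fourier transform have entropy $h_q(z_-(\delta))$. The entropic uncertainty principle says that these two entropies sum to at least $\log q$. Equality requires the vector to have constant modulus on its support [23]. Ours does not, so $g(\delta)>0$.

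The distance-$j$ graph on $\mathcal X^\ell$ is $N_j$-regular. Its eigenvalues are the Krawtchouk values $K_j(k)$, with multiplicities $N_k$, for $0\le k\le\ell$. Let $-\nu\le0$ be the smallest one. Splitting the indicator of $\mathcal A$ into its constant part and the rest shows that the count in (16) is at least $|\mathcal A|(\mu(\mathcal A)N_j-\nu)$. It therefore suffices to prove that $\nu/N_j\le e^{-\ell g(\delta)+o(\ell)}$.

The trace of the squared adjacency matrix is $\sum_kN_kK_j(k)^2=q^\ell N_j$. Hence
$$\frac{|K_j(k)|}{N_j}\le\sqrt{\frac{q^\ell}{N_jN_k}}.$$
It remains to show that $K_j(k)<0$ implies $h_q(k/\ell)\ge h_q(z_-(\delta))-o(1)$.

The polynomial $K_j$ has even degree and positive leading coefficient, so it is negative only between its extreme zeros. By the three-term recurrence, its zeros are the eigenvalues of the $j\times j$ symmetric tridiagonal matrix whose diagonal and off-diagonal entries, indexed from $i=0$, are
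$$\frac{i+(q-1)(\ell-i)}q\qquad\text{and}\qquad\frac{\sqrt{(q-1)(i+1)(\ell-i)}}q.$$
By Gershgorin's theorem, each zero is within $o(\ell)$ of $[\ell z_-(u),\ell z_+(u)]$ for some $u\in[0,\delta]$. On $[0,\delta]$, the function $z_-$ decreases, and $z_+$ is largest at $u^*=\delta\wedge(1/q)$. Thus $k/\ell$ is within $o(1)$ of $[z_-(\delta),z_+(u^*)]$.

The function $h_q$ is concave and increases on $[0,1-1/q]$, and $z_-(\delta)\le z_-(u^*)\le1-1/q$. So it suffices to show that $h_q(z_+(u))\ge h_q(z_-(u))$ for $u\le1/q$.

Write $1/q=\sin^2\alpha_0$ and $u=\sin^2\alpha$, with $0\le\alpha\le\alpha_0\le\pi/4$. Then $z_\pm(u)=\cos^2(\alpha_0\mp\alpha)$. The function $L(\varphi)=\log q-h_q(\cos^2\varphi)$ satisfies
$$L'(\varphi)=4\sin2\varphi\int_{\alpha_0}^\varphi\frac{ds}{\sin2s}.$$
For $0<\alpha<\alpha_0$, it follows that
$$\frac d{d\alpha}\big[L(\alpha_0+\alpha)-L(\alpha_0-\alpha)\big]=4\int_0^\alpha\frac{\sin(4\alpha_0)\,\sin(2\alpha-2s)}{\sin(2\alpha_0+2s)\,\sin(2\alpha_0-2s)}\,ds\ge0.$$
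The bracket equals $h_q(z_+(u))-h_q(z_-(u))$ and vanishes at $\alpha=0$. It is therefore nonnegative on $[0,\alpha_0]$. ∎
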